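# Random Rationalizability without Reach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shannon (2024) estimates the graph of a demand or equilibrium correspondence from observations spread over its $\varepsilon$-neighborhood, assuming that preferences are smooth and that $\varepsilon$ is less than the reach of the graph. This paper determines what is possible when both assumptions are removed, keeping her sampling model and taking the interval of budgets or endowments as known. For demand with $L\ge2$ goods, all locally nonsatiated utilities and any $\varepsilon>0$ can be allowed without slowing her rate $(\log n/n)^{1/(2L+1)}$. A lower bound shows that this rate is then optimal, even among smooth demand functions close to Cobb-Douglas. For exchange economies with $m\ge2$ consumers, $L+1$ goods, and equilibrium prices in a known interval, the rate $(\log n/n)^{1/(2L+m+2)}$ is attainable. It is optimal when nonconvex preferences are allowed and the interval includes low enough prices. If income is held fixed in the demand problem, there is an explicit threshold for $\varepsilon$. Below it the optimal rate is unchanged, and above it two different smooth demand functions generate identical data.

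## 1 Introduction

A revealed preference test can fail because the theory is wrong or because the data are. One way to separate the two is to estimate the set of error-free observations first, and then test the estimate. Shannon (2024) develops this approach. A model is a set $M\subseteq\mathbf R^N$, such as the graph of a demand function or an equilibrium correspondence. The data are $n$ independent draws from the $\varepsilon$-neighborhood of $M$, with density bounded below. Her Theorem 3 recovers a compact $M$ with empty interior at the rate $(\log n/n)^{1/N}$ in Hausdorff distance. It requires $\varepsilon$ to be less than the reach of $M$, the largest distance within which every point has a unique nearest point in $M$.

This condition gives up much of the generality of Afriat (1967) and Brown and Matzkin (1996), where local nonsatiation is enough. It fails at a kink in demand, as when a consumer starts to buy a new good. Even for smooth preferences the reach can be arbitrarily small. For general sets some such condition is needed, since different sets can have the same $\varepsilon$-neighborhood. This leaves open whether the economic models need it, and how well they can be estimated without it.

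This paper answers both questions for demand and exchange equilibrium. With $L\ge2$ goods, and prices and income ranging over a known interval, the minimax rate for demand is $(\log n/n)^{1/(2L+1)}$ for every $\varepsilon>0$. The upper bound covers all locally nonsatiated utilities. The lower bound already holds for smooth, uniformly Lipschitz perturbations of Cobb-Douglas demand. Thus Shannon's hypotheses can be removed, and once they are, her rate cannot be improved. Up to the logarithm, the same rate gives the smallest departure from utility maximization that a test can be sure to detect.

For exchange economies with $m\ge2$ consumers and $L+1$ goods, with endowments and equilibrium prices in known intervals, we obtain the exponent $1/(2L+m+2)$, again for every $\varepsilon>0$. With ten consumers and ten goods this is $1/30$, where Shannon's Theorem 3 gives $1/109$. The matching lower bound uses continuous, monotone, nonconvex preferences and requires the price interval to include low enough prices. Finally, if income is fixed at one in the demand problem, the size of the errors does matter. The threshold between estimation at the same rate and failure of identification is the minimum of $(|p|^2+|p|^{-2})^{1/2}$ over the price interval.

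The idea behind the upper bounds is that accounting identities can do the work of reach. Every demand graph lies on the surface $p\cdot x=y$. An observation almost as far from this surface as the errors allow can only have come from a small patch of it, provided the errors are not too large. The faces of the interval of budgets or endowments locate observations in the same way, for errors of any size. Homogeneity of demand, or invariance of equilibrium under suitable redistributions, then carries this information to the rest of the model. The estimator therefore keeps the most distorted observations and discards the others. For the lower bounds we construct preferences whose graph closely surrounds a small piece of itself, so that changing this piece barely changes the distribution of the data.

Two limits of these results should be kept in mind. Like Shannon's Theorem 3, the upper bounds rely on errors with a sharp edge. The lower bounds use models whose reach tends to zero, so they do not rule out faster rates when the reach is known to exceed $\varepsilon$.

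The closest statistical work assumes positive reach. Aaron, Cholaquidis, and Cuevas (2017) estimate the noise level and denoise the data in the same sampling model. Genovese, Perone-Pacifico, Verdinelli, and Wasserman (2012) obtain the minimax exponent $2/(d+2)$ for $d$-dimensional manifolds under perpendicular noise smaller than the reach. The idea that exterior balls suffice to recover a set from its neighborhood goes back to the $r$-convexity of Perkal (1956); see Cuevas, Fraiman, and Pateiro-López (2012). Here the theory supplies exterior balls at enough points, whatever the preferences.

In economics, Mas-Colell (1978) and Kübler, Malhotra, and Polemarchakis (2021) recover preferences from increasingly rich exact data on demand or equilibrium. Chambers, Echenique, and Lambert (2021) do so from noisy binary choices. Varian (1985) and Aguiar and Kashaev (2021) test rationality under distributional or moment restrictions on measurement error. We know of no earlier minimax rates for the unrestricted classes considered here.

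Section 2 sets up the problem and three examples. Section 3 gives the two geometric notions used in place of reach, and section 4 derives general upper and lower bounds from them. Section 5 states the results for the examples. The remaining proofs are in the appendix.

## 2 Preliminaries

Write $|\cdot|$ for the Euclidean norm, $\lambda$ for Lebesgue measure, and $d_H$ for Hausdorff distance. Let $B_h(z)$ be the closed ball of radius $h$ about $z$, and let $A^\varepsilon:=\{z:d(z,A)\le\varepsilon\}$. The letters $c$ and $K$ denote positive constants that can change from line to line. They never depend on the sample size or the unknown model.

A *design* is a known compact set $C\subseteq\mathbf R^N$ together with a Lipschitz map $\pi:C\to\mathbf R^s$, where $s<N$. We call $\pi(z)$ the *label* of $z$. For $\Xi\subseteq\mathbf R^s$ write $[\Xi]:=\pi^{-1}(\Xi)$. The set $[\xi]$ of points with label $\xi$ is a *fiber*. Let $\mathcal M(C)$ be the collection of all nonempty unions of fibers. The design has *Lipschitz fibers* if for some $H$,
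$$d_H([\pi(z)],[\pi(z')])\le H|z-z'|\qquad\forall z,z'\in C.$$

Fix $\varepsilon,\delta>0$. Given a model $M\in\mathcal M(C)$, the observations $X_1,\dots,X_n$ are iid from a distribution $\mu$ such that
$$\mu(M^\varepsilon)=1\quad\text{and}\quad\mu(A)\ge\delta\lambda(A)\ \text{ for all Borel }A\subseteq M^\varepsilon.\tag{1}$$
By differentiation of measures, this is Shannon's notion of $\varepsilon$-iid rationalizable data, with standardness constant $\delta$.

**Definition 1.** Let $\mathcal M\subseteq\mathcal M(C)$. A rate $r_n$ is *attainable* on $\mathcal M$ if for each $\delta>0$ there are estimators $\hat M_n$ and a constant $K$ such that for all large $n$,
$$\Pr\big(d_H(\hat M_n,M)>Kr_n\big)\le n^{-2}$$
for every $M\in\mathcal M$ and every $\mu$ satisfying (1). It is a *lower bound* on $\mathcal M$ if, with $\mu$ uniform on $M^\varepsilon$, there is $c>0$ such that
$$\inf_{\hat M_n}\ \sup_{M\in\mathcal M}\ \Pr\big(d_H(\hat M_n,M)\ge cr_n\big)\to1.$$
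If both hold, $r_n$ is the *minimax rate* on $\mathcal M$.

An attainable rate holds almost surely, by the Borel-Cantelli lemma. The estimators in the lower bound may use the value of $\varepsilon$. The uniform distribution satisfies (1) whenever $\delta\le1/\lambda(C^\varepsilon)$.

All intervals below are compact, have nonempty interior, and consist of strictly positive vectors.

**Example 1: Consumer Demand** There are $L\ge2$ goods. Prices and income lie in an interval $D=[(p^1,y^1),(p^2,y^2)]$. Set
$$C:=\{(p,y,x)\in D\times\mathbf R^L_+:p\cdot x=y\},\qquad\pi(p,y,x):=(p/y,\,x_1,\dots,x_{L-1}).$$
Here $N=2L+1$ and $s=2L-1$. The elements of $\mathcal M(C)$ are the graphs of choice correspondences that exhaust the budget and are homogeneous of degree zero. Let $\mathcal M_d$ consist of the nonempty graphs over $D$ of demand correspondences generated by locally nonsatiated utilities. Then $\mathcal M_d\subseteq\mathcal M(C)$.

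The fiber through $z=(p,y,x)$ is $\{(tp,ty,x):t_-(z)\le t\le t_+(z)\}$. Here $t_-$ is the largest of the ratios $p^1_\ell/p_\ell$ and $y^1/y$, and $t_+$ is the smallest of the ratios $p^2_\ell/p_\ell$ and $y^2/y$. Both are Lipschitz on $C$, so the design has Lipschitz fibers. $\diamondsuit$

**Example 2: Exchange Equilibrium** There are $m\ge2$ consumers and $L+1\ge2$ goods. Given $p\in\mathbf R^L_{++}$, the full price vector is $\bar p:=(p,1)$. Fix intervals $P=[p^1,p^2]$ of prices and $\Omega=[\omega^1,\omega^2]$ of endowment profiles. Let $R(\omega)\in\mathbf R^L$ be the total endowment of the first $L$ goods, and set
$$C:=P\times\Omega,\qquad\pi(p,\omega):=(p,\ \bar p\cdot\omega_1,\dots,\bar p\cdot\omega_m,\ R(\omega)).$$
Here $N=L+m(L+1)$ and $s=2L+m$. Let $\mathcal M_e$ consist of the sets
$$M=\{(p,\omega)\in\mathbf R^L_{++}\times\Omega:p\text{ is an equilibrium price for }\omega\}$$
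that are generated by locally nonsatiated utilities, are nonempty, and lie in $C$. A label determines all budgets and total resources, so $\mathcal M_e\subseteq\mathcal M(C)$. The fibers are the linear fibers of Balasko (1988), cut down to $\Omega$.

In the coordinates $v_{i\ell}=\bar p_\ell\omega_{i\ell}$, the fiber with label $(p,w,R)$ is given by
$$\sum_{\ell=1}^{L+1}v_{i\ell}=w_i,\qquad\sum_iv_{i\ell}=p_\ell R_\ell\ \ (\ell\le L),\qquad\bar p_\ell\omega^1_{i\ell}\le v_{i\ell}\le\bar p_\ell\omega^2_{i\ell}.$$
This system has the form $Av\le b$, with $A$ fixed and $b$ Lipschitz in the label. By Hoffman (1952), if such a system is feasible, then every $v$ is within distance $K|(Av-b)^+|$ of a solution, where $K$ depends only on $A$. Since prices are bounded and bounded away from zero, the design has Lipschitz fibers. $\diamondsuit$

**Example 3: Demand with Fixed Income** This is Example 1 with income equal to one and omitted from the data. Thus $L\ge2$, prices lie in an interval $P$, and
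$$C:=\{(p,x)\in P\times\mathbf R^L_+:p\cdot x=1\},\qquad\pi(p,x):=(p,x_1,\dots,x_{L-1}).$$
Here $N=2L$, $s=2L-1$, and the fibers are points. Let $\mathcal M_f$ consist of the nonempty graphs over $P$ of demand correspondences generated by locally nonsatiated utilities. $\diamondsuit$

## 3 Exposed and Surrounded Fibers

The first notion is a one-sided, pointwise version of an inequality that Federer (1959) proves for sets with positive reach. It concerns only the known set $C$, and is required at only one point of each fiber.

**Definition 2.** Let $\eta\in(0,1]$. A design is *$\varepsilon$-exposed with slack $\eta$* if there is $\alpha>0$ such that every nonempty fiber contains a point $z$ with the following property. For some subspace $V$ of dimension $N-s$, and some closed set $\Theta$ of unit vectors in $V$ with spherical measure at least $\alpha$,
$$2\varepsilon\,\nu\cdot(z'-z)\le(1-\eta)|z'-z|^2\qquad\forall\nu\in\Theta,\ \forall z'\in C.\tag{2}$$
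Such a point $z$ is *exposed*. When $\dim V=1$, spherical measure is counting measure.

**Example 1 (cont.):** Let $z=(p,y,x)\in C$ and $g:=(x,-1,p)$. For $z'\in C$, subtracting the two budget identities gives
$$g\cdot(z'-z)=-(p'-p)\cdot(x'-x)\le\tfrac12|z'-z|^2.\tag{3}$$
Every fiber has an endpoint $z$ at which some coordinate of $(p,y)$ is at its upper bound. Let $e$ be the corresponding coordinate vector, so $e\cdot(z'-z)\le0$ on $C$. Choose $0<t_0\le1/(4\varepsilon)$ with $t_0|g|\le1/2$ throughout $C$, and set
$$\Theta:=\{(e+tg)/|e+tg|:0\le t\le t_0\}.$$
For $\nu\in\Theta$, (3) gives $\nu\cdot(z'-z)\le t_0|z'-z|^2$. The component of $g$ orthogonal to $e$ has length at least $|p^1|$, so the length of the arc $\Theta$ is bounded below. Thus for every $\varepsilon>0$ the design is $\varepsilon$-exposed with slack $1/2$. $\diamondsuit$

**Example 2 (cont.):** A fiber is a polytope cut from $\Omega$ by $m+L$ equations. At a vertex $z$, at least $m(L+1)-(m+L)=N-s$ endowment coordinates are therefore at a bound. Let $V$ be spanned by $N-s$ of these coordinates. Let $\Theta$ be the set of unit vectors in $V$ that point weakly out of $\Omega$ in each of them. Then $\nu\cdot(z'-z)\le0$ for $\nu\in\Theta$ and $z'\in C$. Thus for every $\varepsilon>0$ the design is $\varepsilon$-exposed with slack $1$. $\diamondsuit$

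**Example 3 (cont.):** Set
$$\varepsilon^*:=\min_{p\in P}\sqrt{|p|^2+|p|^{-2}}.$$
Inequality (3) holds with $g:=(x,p)$, and $|g|\ge\varepsilon^*$ because $|x||p|\ge1$. Taking $\Theta=\{g/|g|\}$ shows that for $\varepsilon<\varepsilon^*$ the design is $\varepsilon$-exposed with any slack $\eta\le1-\varepsilon/\varepsilon^*$. $\diamondsuit$

The second notion describes fibers that are almost concealed by their neighbors. It is used in a region where fibers vary smoothly with their labels.

**Definition 3.** A closed ball $Q\subseteq\mathbf R^s$ of positive radius is *regular* if there are finitely many maps $\Phi:T\times Q\to C$, where $T$ is a closed cube or a point, such that

(i) each $\Phi$ extends smoothly to a neighborhood of $T\times Q$, with injective derivative;

(ii) for each $\xi\in Q$, the fiber $[\xi]$ is the union of the sets $\Phi(T\times\{\xi\})$.

**Definition 4.** Fix a regular ball $Q$ and a constant $K_0$. A set of labels $\Xi$ *surrounds* $\xi_0\in Q$ *at scale $h$* if for every unit vector $e\in\mathbf R^s$ there is $\xi'\in\Xi\cap Q$ with
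$$|\xi'-\xi_0|\le K_0h\quad\text{and}\quad e\cdot(\xi'-\xi_0)\ge2h.$$

In this case $B_h(\xi_0)\subseteq Q$, since $Q$ is closed and convex. The next lemma is the source of all the lower bounds on rates.

**Lemma 1.** *Fix $Q$, $K_0$, and $\varepsilon>0$. There is $K$ such that for all small $h$, if $\Xi$ surrounds $\xi_0$ at scale $h$, then*
$$\lambda\big([B_h(\xi_0)]^\varepsilon\setminus[\Xi]^\varepsilon\big)\le Kh^{s+2}.$$

*Proof.* Let $X$ belong to this set. For one of the maps $\Phi$ and some $\xi\in B_h(\xi_0)$, the function $F(\tau,\xi):=|X-\Phi(\tau,\xi)|^2$ has minimum at most $\varepsilon^2$ over $\tau\in T$. Fix a minimizer $\tau$. The second derivatives of $F$ on $T\times Q$ are bounded uniformly in $X\in C^\varepsilon$.

Apply Definition 4 in the direction of $-\nabla_\xi F(\tau,\xi)$, or in any direction if this vector is zero. The resulting label $\xi'$ satisfies $\nabla_\xi F(\tau,\xi)\cdot(\xi'-\xi)\le-h|\nabla_\xi F(\tau,\xi)|$. Since $X\notin[\Xi]^\varepsilon$, Taylor's theorem gives
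$$\varepsilon^2<F(\tau,\xi')\le F(\tau,\xi)-h|\nabla_\xi F(\tau,\xi)|+Kh^2.$$
Because $F(\tau,\xi)\le\varepsilon^2$, it follows that $|F-\varepsilon^2|\le Kh^2$ and $|\nabla_\xi F|\le Kh$ at $(\tau,\xi)$.

Let $G$ be the face of $T$ containing $\tau$ in its relative interior, and let $k:=\dim G$. The derivative of $F$ along $G$ vanishes at $(\tau,\xi)$. Take a fixed $h$-net of $G$ with at most $Kh^{-k}$ points, and let $\tau_0$ be a net point within $h$ of $\tau$. By Taylor's theorem again, at $(\tau_0,\xi_0)$ we have $|F-\varepsilon^2|\le Kh^2$, and the derivative of $F$ along $G\times Q$ has norm at most $Kh$.

Let $E$ be the image of the derivative of $\Phi$ along $G\times Q$ at $(\tau_0,\xi_0)$, so $\dim E=k+s$. Write $X-\Phi(\tau_0,\xi_0)=u+u'$ with $u\in E$ and $u'\perp E$. The derivative of $\Phi$ is uniformly injective by compactness, so the last two bounds imply
$$|u|\le Kh\quad\text{and}\quad\big||u'|^2-\varepsilon^2\big|\le Kh^2.$$
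These conditions confine $X$ to a set of volume at most $Kh^{k+s+2}$, which is empty for small $h$ if $E=\mathbf R^N$. Summing over the net, the faces $G$, and the maps $\Phi$ gives the result. $\square$

## 4 Random Rationalizability

Throughout this section,
$$r_n:=\Big(\frac{\log n}{n}\Big)^{\frac1{s+2}}.$$
The exponent reflects a common volume. An exposed point is located to within order $h$ by any observation in a certain set of volume of order $h^{s+2}$. By Lemma 1, a change of size $h$ at a surrounded fiber affects a set no larger than this.

To define the estimator, let $\rho:=br_n$ for a tuning constant $b$, and set
$$\hat\varepsilon:=\max_id(X_i,C),\qquad A_i:=\{z\in C:|X_i-z|^2\le\hat\varepsilon^2+2\eta\rho^2\}.$$
The set $A_i$ collects the plausible sources of observation $i$. Call this observation *informative* if $A_i$ has diameter at most $6\rho$. Let $\hat M_n$ be the union of all fibers that meet $A_i$ for some informative $i$. If there is no informative observation, set $\hat M_n:=C$.

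**Theorem 1.** *Suppose the design has Lipschitz fibers and is $\varepsilon$-exposed with slack $\eta$. Then $r_n$ is attainable on $\mathcal M(C)$. It is attained by $\hat M_n$ whenever $b$ exceeds a constant depending on the design, $\varepsilon$, $\eta$, and $\delta$.*

The lower bound requires a class of models in which many surrounded fibers can be changed independently.

**Definition 5.** A class $\mathcal M\subseteq\mathcal M(C)$ is *rich* if there are a regular ball $Q$ and constants $K_0,c_0>0$ with the following property. For every small $h$ there are $J\ge c_0/h$ and sets of labels $\Xi_*$ and $\Xi^0_a,\Xi^1_a$, $a=1,\dots,J$, such that

(i) for each $a$, $\Xi_a^0\cup\Xi_a^1\subseteq B_h(\xi_a)$ for some $\xi_a$ that $\Xi_*$ surrounds at scale $h$;

(ii) the sets $M_\theta:=[\Xi_*\cup\bigcup_a\Xi_a^{\theta_a}]$, $\theta\in\{0,1\}^J$, belong to $\mathcal M$, and $d_H(M_\theta,M_{\theta'})\ge c_0h$ whenever $\theta\ne\theta'$.

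**Theorem 2.** *If $\mathcal M$ is rich, then for every $\varepsilon>0$, $r_n$ is a lower bound on $\mathcal M$.*

**Remark:** The logarithm in Theorem 2 comes from counting regions that receive no observation, a familiar device in support estimation; see Korostelev and Tsybakov (1993). The main task in applying the theorem is to verify richness under the restrictions imposed by utility maximization.

## 5 Applications

**Example 1 (cont.):** Utility maximization restricts the derivatives of demand through the Slutsky conditions. Even so, a small perturbation of an indirect utility function can produce a graph that surrounds one of its own labels in all $2L-1$ directions.

**Theorem 3.** *In Example 1, let $\varepsilon>0$. The minimax rate on $\mathcal M_d$ is*
$$\Big(\frac{\log n}{n}\Big)^{\frac1{2L+1}}.$$
*This rate is attainable on all of $\mathcal M(C)$. For some constant $K_D$ depending only on $D$, it is a lower bound on the models in $\mathcal M_d$ that are graphs of $C^\infty$ demand functions with Lipschitz constant at most $K_D$.*

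The models in the lower bound converge uniformly to Cobb-Douglas demand. They belong to Shannon's smooth class $\mathcal M_{sd}$, so this is also the minimax rate on that class when its reach is unrestricted.

**Remark:** Suppose demand is a continuous function $f$, and let $\gamma:=d_H(\hat M_n,M)$. Estimate $f(p,y)$ by the bundle at a point of $\hat M_n$ whose budget is closest to $(p,y)$. The error is at most $\gamma$ plus the modulus of continuity of $f$ at $2\gamma$. Thus every continuous demand function can be estimated uniformly on $D$, for errors of any size.

The upper bound does not assume rationality, so it also yields a test. Let $\mathcal M_0$ consist of the models in $\mathcal M_d$ with nonempty demand at every budget in $D$. This includes all models generated by continuous locally nonsatiated utilities. For $M\in\mathcal M(C)$, set $\Delta(M):=\inf_{M'\in\mathcal M_0}d_H(M,M')$.

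**Theorem 4.** *In Example 1, let $\varepsilon,\delta>0$.*

*(i) There are a constant $K$ and tests with the following property for all large $n$. Under (1), the probability of rejection is at most $n^{-2}$ if $M\in\mathcal M_0$, and at least $1-n^{-2}$ if $M\in\mathcal M(C)$ and $\Delta(M)>K(\log n/n)^{1/(2L+1)}$.*

*(ii) Let $\gamma_n>0$ and $\gamma_nn^{1/(2L+1)}\to0$. For large $n$ there are graphs of smooth functions $M_n\in\mathcal M_0$ and $M_n'\in\mathcal M(C)$, with $\Delta(M_n')\ge\gamma_n$, such that the total variation distance between uniform samples of size $n$ from $M_n^\varepsilon$ and $(M_n')^\varepsilon$ tends to zero.* $\diamondsuit$

**Example 2 (cont.):** Here we show that any finite set of labels in a suitable region is the exact set of equilibrium labels of some economy, provided their prices are distinct and their incomes differ by much more than their prices. Such sets can be arranged to surround many of their own elements.

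**Theorem 5.** *In Example 2, let $\varepsilon>0$. The rate*
$$\Big(\frac{\log n}{n}\Big)^{\frac1{2L+m+2}}$$
*is attainable on $\mathcal M_e$. If*
$$p^1\cdot R(\omega^2)<\min_i\omega^1_{i,L+1},\tag{4}$$
*then it is the minimax rate on $\mathcal M_e$, and the lower bound holds among economies with continuous, monotone utilities.*

**Remark:** For any $\Omega$, condition (4) holds once $p^1$ is small enough. The rate is faster than $(\log n/n)^{1/N}$ exactly when $L(m-1)>2$. The economies in the lower bound have nonconvex preferences and have no equilibrium at most endowments. We do not determine the minimax rate for the subclass with convex preferences. $\diamondsuit$

**Example 3 (cont.):** With income fixed, interior points are no longer linked to the faces of the interval, and only Walras' law is available there. The bound on $\varepsilon$ found in section 3 is then sharp.

**Theorem 6.** *In Example 3:*

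*(i) If $0<\varepsilon<\varepsilon^*$, the minimax rate on $\mathcal M_f$ is $(\log n/n)^{1/(2L+1)}$.*

*(ii) If $\varepsilon>\varepsilon^*$, there are distinct $M,M'\in\mathcal M_f$, both graphs of $C^\infty$ demand functions, such that $M^\varepsilon=(M')^\varepsilon$. In particular, no estimator is consistent at both, even if $\varepsilon$ is known.* $\diamondsuit$

## 6 Appendix

### 6.1 Preliminaries

We construct demand functions from indirect utilities, using standard duality. Call $v:\mathbf R^L_{++}\to\mathbf R$ *admissible* if it is $C^\infty$, $\nabla v\ll0$, $D^2v$ is positive definite, and $v(q)\to\infty$ as $q$ converges to any boundary point of $\mathbf R^L_+$.

**Lemma 2.** *If $v$ is admissible, there is a locally nonsatiated utility on $\mathbf R^L_+$, smooth and strictly increasing on the interior, whose unique demand at normalized prices $q=p/y$ is*
$$f_v(q):=\frac{\nabla v(q)}{q\cdot\nabla v(q)}.$$

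*Proof.* For $x\gg0$, the function $v$ has a unique minimizer $q(x)$ on $\{q\gg0:q\cdot x=1\}$. The first order condition says that $q=q(x)$ if and only if $x=f_v(q)$. The implicit function theorem shows that $q(\cdot)$ is smooth. Set $U(x):=\exp v(q(x))$ for $x\gg0$, and $U:=0$ on the boundary. If $x\gg0$ and $q\cdot x\le1$, then
$$\log U(x)\le v\big(q/(q\cdot x)\big)\le v(q),$$
with equality throughout exactly when $x=f_v(q)$. Thus $f_v(q)$ is the unique demand. Taking $q=q(x')$ shows that $U(x)<U(x')$ whenever $x\le x'$, $x\neq x'$, and $x'\gg0$. This also gives local nonsatiation. $\square$

### 6.2 Proof of Theorem 1

Take $n$ large enough that $\rho\le\varepsilon/2$. For an exposed point $z\in M$, with $V$ and $\Theta$ as in Definition 2, let $W(z)$ be the set of points $X=z+t\nu+u$ such that
$$\nu\in\Theta,\quad t\ge0,\quad u\perp V,\quad|u|\le\eta\rho,\quad\varepsilon^2-\eta\rho^2\le t^2+|u|^2\le\varepsilon^2.$$
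Then $W(z)\subseteq M^\varepsilon$. The vector $u$ ranges over an $s$-dimensional ball of radius $\eta\rho$. For each $u$, the radius $t$ ranges over a subinterval of $[\varepsilon/2,\varepsilon]$ of length at least $\eta\rho^2/(2\varepsilon)$. Polar coordinates in $V$ give $\lambda(W(z))\ge c\rho^{s+2}$.

If $X\in W(z)$ and $z'\in C$, then (2) and $t\le\varepsilon$ give
$$\begin{aligned}|X-z'|^2&=|X-z|^2-2(t\nu+u)\cdot(z'-z)+|z'-z|^2\\&\ge\varepsilon^2-\eta\rho^2+\eta|z'-z|^2-2\eta\rho|z'-z|\\&=\varepsilon^2-2\eta\rho^2+\eta(|z'-z|-\rho)^2.\end{aligned}\tag{5}$$

Let $Z$ be a maximal $\rho$-separated set of exposed points of $M$. It is nonempty and has at most $K\rho^{-N}$ elements. The probability that $W(z)$ contains no observation for some $z\in Z$ is at most
$$K\rho^{-N}\exp(-c\delta n\rho^{s+2})=K\rho^{-N}n^{-c\delta b^{s+2}}.$$
This is at most $n^{-2}$ when $b$ and $n$ are large. Suppose from now on that each of these sets contains an observation.

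Since $M\subseteq C$, we have $\hat\varepsilon\le\varepsilon$. By (5), $\hat\varepsilon^2+2\eta\rho^2\ge\varepsilon^2$. Hence every $A_i$ contains a point of the closure of $M$. If $i$ is informative, every point of $A_i$ is then within $6\rho$ of $M$. Because fibers are Lipschitz and $M$ is a union of fibers, $\hat M_n\subseteq M^{6H\rho}$ as soon as some observation is informative.

Now let $z\in Z$ and $X_i\in W(z)$. Then $z\in A_i$. Any $z'\in A_i$ satisfies $|X_i-z'|^2\le\varepsilon^2+2\eta\rho^2$, so (5) gives $|z'-z|\le3\rho$. Thus $i$ is informative, and $\hat M_n$ contains the fiber through $z$. Every fiber of $M$ has an exposed point, which is within $\rho$ of $Z$. Therefore $M\subseteq\hat M_n^{H\rho}$, and $d_H(\hat M_n,M)\le6Hbr_n$. $\square$

### 6.3 Proof of Theorem 2

Let $h:=c_1r_n$, with $c_1>0$ to be chosen. Take the models of Definition 5 and write $S_\theta:=M_\theta^\varepsilon$. Give $\theta$ prior probability proportional to $\lambda(S_\theta)^n$. The likelihood is $\lambda(S_\theta)^{-n}$ if $S_\theta$ contains the sample, and zero otherwise. The posterior is therefore uniform on those $\theta$ for which $S_\theta$ contains the sample. Call these *compatible*.

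Fix $\theta$, and define disjoint sets
$$W_a:=[\Xi_a^{\theta_a}]^\varepsilon\setminus\Big([\Xi_*]^\varepsilon\cup\bigcup_{a'<a}[\Xi_{a'}^{\theta_{a'}}]^\varepsilon\Big).$$
Together with $[\Xi_*]^\varepsilon$ they partition $S_\theta$. Let $Y$ be the number of indices $a$ for which $W_a$ contains no observation. Changing $\theta$ arbitrarily at these indices preserves compatibility, so at least $2^Y$ parameters are compatible.

By Lemma 1, $\lambda(W_a)\le Kh^{s+2}$, while $S_\theta$ contains a ball of radius $\varepsilon$. Hence for large $n$,
$$E(Y\mid\theta)\ge\frac{c_0}{h}(1-Kh^{s+2})^n\ge\frac{c_0}{h}\,n^{-2Kc_1^{s+2}}.$$
For small $c_1$ this tends to infinity, uniformly in $\theta$. For disjoint sets with probabilities $\beta$ and $\beta'$, we have $(1-\beta-\beta')^n\le(1-\beta)^n(1-\beta')^n$. The events counted by $Y$ thus have nonpositive covariances, and $\operatorname{Var}(Y\mid\theta)\le E(Y\mid\theta)$. By Chebyshev's inequality, $E\,2^{-Y}\to0$.

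An estimate can be at distance less than $c_0h/2$ from at most one $M_\theta$. Under the prior, the probability that any given estimator is this close to the true model is therefore at most $E\,2^{-Y}$. The same bound holds for at least one value of $\theta$. $\square$

### 6.4 Proofs for Example 1

*Proof of Theorem 3:* Attainability follows from Theorem 1. We verify richness.

A normalized price $q$ corresponds to the budgets $(yq,y)$ with $y_-(q)\le y\le y_+(q)$, where
$$y_-(q):=\max\{y^1,p_1^1/q_1,\dots,p^1_L/q_L\},\qquad y_+(q):=\min\{y^2,p_1^2/q_1,\dots,p^2_L/q_L\}.$$
Choose $q^*$ with $y_-(q^*)<y_+(q^*)$ such that the maximum and the minimum are each attained by a single term. Then $y_-$ and $y_+$ are smooth near $q^*$. Let $v_0(q):=-\sum_\ell\log q_\ell$, and let $Q$ be a small ball about the label of $(q^*,f_{v_0}(q^*))$. A label $\xi\in Q$ determines $q$ and a bundle $x\gg0$. The map
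$$\Phi(\tau,\xi):=(yq,y,x),\qquad y=(1-\tau)y_-(q)+\tau y_+(q),\quad\tau\in[0,1],$$
shows that $Q$ is regular.

For small $\zeta\in\mathbf R^L$, let $\Lambda(q,\zeta)$ be the label with normalized price $q$ and bundle $G/(q\cdot G)$, where $G=\nabla v_0(q)+\zeta$. The derivative of this bundle in $\zeta$ at zero is
$$\zeta\mapsto-\tfrac1L\big(\zeta-(q\cdot\zeta)f_{v_0}(q)\big).$$
Its image is $q^\perp$, and its kernel is spanned by $f_{v_0}(q)\gg0$. In particular, $D\Lambda(q,0)$ maps $\mathbf R^{2L}$ onto $\mathbf R^{2L-1}$. Fix a small closed ball $B$ about $q^*$ such that $\Lambda(B,0)$ lies in the interior of $Q$. Let $\kappa>0$ be a lower bound for the eigenvalues of $D^2v_0$ on a neighborhood of $B$.

Choose an even $C^\infty$ function $\psi$, supported in $\{1/2<|u|<1\}$, such that $\nabla\psi(2e_\ell/3)$ is a nonzero multiple of the coordinate vector $e_\ell$ for each $\ell$. Scale it so that $\|D^2\psi\|\le\kappa/2$. Let
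$$\mathcal U:=\{\pm e_\ell/3,\ \pm2e_\ell/3:\ell=1,\dots,L\}.$$
The vectors $(u,\nabla\psi(u))$, $u\in\mathcal U$, form a symmetric set spanning $\mathbf R^{2L}$. By compactness there is $\beta>0$ such that for all $q\in B$ and all unit vectors $e\in\mathbf R^{2L-1}$,
$$\max_{u\in\mathcal U}\ e\cdot D\Lambda(q,0)(u,\nabla\psi(u))\ge3\beta.\tag{6}$$
Choose $\sigma\in(0,1/3)$ such that
$$|D\Lambda(q,0)(u,\zeta)|\le\beta/2\qquad\text{if }q\in B\text{ and }|u|,|\zeta|\le\sigma.\tag{7}$$
Finally, choose a $C^\infty$ function $\varphi$ supported in $\{|u|<\sigma\}$, with $|\nabla\varphi|\le\sigma$ and $\|D^2\varphi\|\le\kappa/2$, such that $\nabla\varphi(0)$ is a nonzero multiple of $e_1$.

Given a small $h$, let $t:=h/\beta$. Take $J\ge c/t$ points $q_a\in B$ at mutual distance at least $2t$, and for $\theta\in\{0,1\}^J$ set
$$v^\theta(q):=v_0(q)+t^2\sum_a(\psi+\theta_a\varphi)\Big(\frac{q-q_a}{t}\Big).$$
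The perturbation has compact support, gradient $O(t)$, and Hessian of norm at most $\kappa/2$. Thus $v^\theta$ is admissible for small $t$. By Lemma 2, its demand graph $M_\theta$ belongs to $\mathcal M_d$. These demand functions are $C^\infty$, have a common Lipschitz constant $K_D$ on $D$, and are within $O(t)$ of Cobb-Douglas demand.

Let $\Xi_a^{\theta_a}$ be the set of labels of $M_\theta$ with $|q-q_a|\le\sigma t$. Let $\Xi_*$ be the set of its remaining labels, which does not depend on $\theta$. With $\xi_a:=\Lambda(q_a,0)$ and $|u|\le1$, the label of $M_\theta$ at $q_a+tu$ is
$$\xi_a+t\,D\Lambda(q_a,0)\big(u,\nabla\psi(u)+\theta_a\nabla\varphi(u)\big)+O(t^2).$$
For small $t$, (6) shows that $\Xi_*$ surrounds $\xi_a$ at scale $h$, with $K_0$ independent of $h$ and $a$. Likewise (7) shows that $\Xi_a^0\cup\Xi_a^1\subseteq B_h(\xi_a)$.

Since $L\ge2$, the vector $e_1$ is not proportional to a strictly positive bundle. So if $\theta_a\ne\theta_a'$, the two demands at $q_a$ differ by at least $ct$. The Lipschitz bound gives $d_H(M_\theta,M_{\theta'})\ge ct/(1+K_D)$. The class is therefore rich, and Theorem 2 applies. $\square$

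*Proof of Theorem 4:* For (i), let $K_1r_n$ be the error bound for $\hat M_n$ in Theorem 3, and reject if $\Delta(\hat M_n)>K_1r_n$. The triangle inequality gives the claim with $K=2K_1$.

For (ii), use the construction above with the single point $q^*$ in place of the points $q_a$. Let $M$ be the model with $\theta=0$. Fix $A$ larger than every eigenvalue of $D^2v_0(q^*)$. Choose a smooth $\tilde\varphi$ supported in $\{|u|<\sigma\}$, with $|\nabla\tilde\varphi|\le\sigma$, that equals $-A|u|^2/2$ on some ball $B_{\sigma_0}(0)$. Set
$$\tilde v(q):=v_0(q)+t^2(\psi+\tilde\varphi)\big((q-q^*)/t\big).$$
For small $t$, the formula for $f_{\tilde v}$ defines a positive smooth choice function, Lipschitz on $D$ uniformly in $t$. Let $M'\in\mathcal M(C)$ be its graph.

By (7) and Lemma 1, both $M^\varepsilon$ and $(M')^\varepsilon$ contain $[\Xi_*]^\varepsilon$ and exceed it in volume by at most $Kt^{2L+1}$. The total variation distance between the two samples is then at most $Knt^{2L+1}$. It suffices to show that $\Delta(M')\ge\gamma t$ for some fixed $\gamma>0$ and all small $t$, since we can then take $t=\gamma_n/\gamma$.

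Suppose $M''\in\mathcal M_0$ and $d_H(M'',M')<\gamma t$. Every bundle demanded in $M''$ is then within $K\gamma t$ of the value of $f_{\tilde v}$ at the same budget. Let $x$ be demanded in $M''$ at $q^*$. Choose $u\perp x$ with $|u|=\sigma_0$, and let $x'$ be demanded at $q':=q^*+tu$. Since $q'\cdot x=1$, the bundle $x'$ is at least as good as $x$. Local nonsatiation gives $q^*\cdot x'\ge1=q'\cdot x'$, that is, $u\cdot x'\le0$.

On the other hand, $\nabla v_0(q^*)=-Lf_{\tilde v}(q^*)=-Lx+O(\gamma t)$, so
$$u\cdot\nabla\tilde v(q')=t\,u\cdot\big(D^2v_0(q^*)-AI\big)u+O(\gamma t+t^2).$$
The quadratic form is at most $-c$, and $q'\cdot\nabla\tilde v(q')=-L+O(t)$. Hence $u\cdot x'\ge ct-K(\gamma t+t^2)$. This is positive for small $\gamma$ and $t$, a contradiction. $\square$

### 6.5 Proofs for Example 2

Assume (4), and write labels as $\xi=(p,w,R)$.

**Lemma 3.** *There is a regular ball $Q$ in which every label has a nonempty fiber and satisfies*
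$$p\cdot R(\omega^2)<\min_i\omega^1_{i,L+1}\quad\text{and}\quad\Big(1-\frac1m\Big)R_1<R_1(\omega^1).\tag{8}$$

*Proof.* Interior points of $C$ near $(p^1,\omega^1)$ have labels satisfying (8). These labels fill an open set because $\pi$ is a submersion: given $p$, one can vary $R$ through consumer 1's endowment and then adjust each $w_i$ through $\omega_{i,L+1}$. By Sard's theorem, this open set contains a label $\xi^*$ that is a regular value of $\pi$ on $\mathbf R^L\times\operatorname{aff}G$ for every face $G$ of $\Omega$, including $\Omega$ itself.

Let $z\in[\xi^*]$, and consider the slack variables of those constraints of $\Omega$ that bind at $z$. By the choice of $\xi^*$, these variables and the components of $\pi$ have independent derivatives at $z$. Complete them to a smooth coordinate system near $z$. The price at $z$ is interior to $P$, so near $z$ the set $C$ is defined by nonnegativity of the slack variables. Inverting the coordinates gives a map $\Phi:T\times Q_z\to C$, where $Q_z$ is a ball about $\xi^*$. It has injective derivative, satisfies $\pi(\Phi(\tau,\xi))=\xi$, and covers a neighborhood of $z$ in $C$.

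Finitely many of these neighborhoods cover $[\xi^*]$. By compactness of $C$, they cover $[\xi]$ for all $\xi$ near $\xi^*$. Any small enough ball $Q$ about $\xi^*$ therefore has the required properties. $\square$

**Lemma 4.** *Let $\Xi\subseteq Q$ be finite and nonempty. Suppose distinct labels in $\Xi$ have distinct price vectors and satisfy*
$$|\log p_\ell-\log p'_\ell|\le\tfrac13|\log w_i-\log w_i'|\qquad\forall i,\ell.\tag{9}$$
*Then $[\Xi]$ is the equilibrium set over $\Omega$ of an economy with continuous, monotone utilities.*

*Proof.* For $\xi=(p,w,R)\in\Xi$, set
$$x_i^\xi:=(R/m,\ w_i-p\cdot R/m).$$
This bundle costs $w_i$ at prices $\bar p$. It is strictly positive by (8), since $w_i\ge\omega^1_{i,L+1}$ and $R\le R(\omega^2)$.

For $\ell\le L$, define $\phi_{i\ell}$ by requiring $\phi_{i\ell}(w_i/p_\ell)=w_i$ for each $\xi\in\Xi$. Interpolate linearly in logarithmic coordinates, extend with slope one in those coordinates, and set $\phi_{i\ell}(0):=0$. Distinct labels have distinct incomes by (9), and (9) also shows that all the slopes lie in $[3/4,3/2]$. Set $\phi_{i,L+1}(t):=t$ and $g(t):=\min\{t^2,\sqrt t\}$. For every $\xi\in\Xi$ and $\ell\le L+1$, the bounds on the slopes give
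$$\phi_{i\ell}(tw_i/\bar p_\ell)>w_i\,g(t)\qquad\text{if }t>0\text{ and }t\ne1,\tag{10}$$
with equality at $t=1$. Define
$$U_i(x):=\max\Big\{\max_\ell\phi_{i\ell}(x_\ell),\ \ \max_{\xi\in\Xi}\,w_i\,g\Big(\min_\ell\frac{x_\ell}{x^\xi_{i\ell}}\Big)\Big\}.$$
This function is continuous and nondecreasing, and $U_i(x')>U_i(x)$ whenever $x'\gg x$.

Let $x$ be optimal at prices $p'\gg0$ and income $w'>0$. If $U_i(x)=\phi_{i\ell}(x_\ell)$ for some $\ell$, then all income is spent on good $\ell$.

Otherwise $U_i(x)=w_ig(t)$ for some $\xi\in\Xi$ and $t>0$ with $tx_i^\xi\le x$. The affordable bundle $tx_i^\xi$ is a convex combination, with positive weights, of the bundles $(tw_i/\bar p_\ell)e_\ell$. One of these is therefore affordable, and (10) forces $t=1$. Each of them then has utility at least $U_i(x)$, so none costs less than $w'$. It follows that all cost exactly $w'$. Taking $\ell=L+1$ gives $w'=w_i$, and then $p'=p$ and $x=x_i^\xi$.

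In both cases the maximal utility at the budget $(p,w_i)$ of a label $\xi\in\Xi$ equals $w_i$. Since $U_i(x_i^\xi)\ge w_i$, the bundle $x_i^\xi$ is optimal there. These bundles clear the markets at every point of $[\xi]$, so every point of $[\Xi]$ is an equilibrium.

Conversely, consider any equilibrium $(p',\omega)$ with $\omega\in\Omega$. Suppose consumer $i$'s bundle satisfies $U_i(x)=\phi_{i\ell}(x_\ell)$ with $\ell\le L$. Comparing with spending everything on good $L+1$ gives $\phi_{i\ell}(x_\ell)\ge\omega^1_{i,L+1}$. By construction, $\phi_{i\ell}(x_\ell)\le x_\ell\max_{\xi\in\Xi}p_\ell$. Then (8) gives $x_\ell>R_\ell(\omega^2)$, which is infeasible.

Thus each consumer either buys only good $L+1$, or buys $x_i^\xi$ for a label $\xi\in\Xi$ with price $p'$. There is at most one such label. If anyone buys only good $L+1$, the second inequality in (8) shows that demand for good 1 is below its supply. Hence everyone buys $x_i^\xi$, and $\pi(p',\omega)=\xi$. $\square$

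*Proof of Theorem 5:* Attainability follows from Theorem 1. For the lower bound, let $\xi^*$ be the center of $Q$, and consider the open symmetric cone
$$\Gamma:=\{(d^p,d^w,d^R)\in\mathbf R^s:0<|d^p|<\kappa\min_i|d^w_i|\}.$$
For small $\kappa>0$, any two labels in $Q$ whose difference lies in $\Gamma$ have distinct prices and satisfy (9). Fix a unit vector $e$ and $\sigma\in(0,1/4)$ with $B_{2\sigma}(e)\subseteq\Gamma$. Choose linearly independent vectors $d_1,\dots,d_s$ with $|d_j-je|\le\sigma$, and set $d_0:=0$ and $d_{-j}:=-d_j$. For small $t$, define
$$\xi_{a,j}:=\xi^*+t\big((2s+1)a\,e+d_j\big),\qquad1\le a\le J,\quad|j|\le s.$$
We can take $J\ge c/t$ with all of these labels in $Q$. The difference of any two is $t(ke+u)$, where $k$ is a nonzero integer and $|u|\le2\sigma$. It therefore lies in $\Gamma$ and has length at least $t/2$.

Set $\Xi_*:=\{\xi_{a,j}:j\ne0\}$, $\Xi_a^0:=\emptyset$, and $\Xi_a^1:=\{\xi_{a,0}\}$. The vectors $\pm d_j$ span $\mathbf R^s$, so $\Xi_*$ surrounds each $\xi_{a,0}$ at scale $h=\beta t$, for fixed $\beta>0$ and $K_0$. By Lemma 4, every $M_\theta$ belongs to $\mathcal M_e$. If $\theta\ne\theta'$, one of the two models has a label at distance at least $t/2$ from every label of the other. Since $\pi$ is Lipschitz, $d_H(M_\theta,M_{\theta'})\ge ct$. The class is rich, and Theorem 2 applies. $\square$

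### 6.6 Proofs for Example 3

*Proof of Theorem 6:* For (i), attainability follows from Theorem 1. The construction in the proof of Theorem 3 gives richness, with $q^*$ any interior point of $P$ and $\Phi(\xi):=(q,x)$.

For (ii), choose $p_0$ in the interior of $P$ with $|p_0|^2+|p_0|^{-2}<\varepsilon^2$. Set $x_0:=p_0/|p_0|^2$, $z_0:=(p_0,x_0)$, and $g:=(x_0,p_0)$, so that $|g|<\varepsilon$. We first find nearby points of $C$ whose open $\varepsilon$-balls cover $B_\varepsilon(z_0)$, and then find a smooth demand function through them.

The tangent space of $C$ at $z_0$ is $g^\perp$. Write its elements as $d=(d^p,d^x)$, and set
$$a(d):=p_0\cdot d^x=-x_0\cdot d^p.$$
This linear functional is nonzero, since $a(-p_0,x_0)=1$. If $u\perp p_0$ is a unit vector, then $d_\pm:=(u,\pm u)$ lie in $g^\perp$ and satisfy
$$\pm2\varepsilon\,d_\pm^p\cdot d_\pm^x>|g|\,|d_\pm|^2.\tag{11}$$
These inequalities survive small perturbations. We can therefore choose a finite set $\mathcal D$ spanning $g^\perp$ that contains vectors $d_\pm$ satisfying (11), and for which the numbers $|a(d)|$, $d\in\mathcal D$, are distinct and nonzero. For each $d\in\mathcal D$, take a smooth curve $z_d(t)$ in $C$ with $z_d(0)=z_0$ and $z_d'(0)=d$. Differentiating the budget identity twice gives $g\cdot z_d''(0)=-2d^p\cdot d^x$.

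For a unit vector $\nu$, let $F(t):=|z_0+\varepsilon\nu-z_d(t)|^2$. Then
$$F(0)=\varepsilon^2,\qquad F'(0)=-2\varepsilon\,\nu\cdot d,\qquad F''(0)=2|d|^2-2\varepsilon\,\nu\cdot z_d''(0).$$
If $\nu\ne\pm g/|g|$, then $F'(0)\ne0$ for some $d\in\mathcal D$. If $\nu=\pm g/|g|$, then (11) gives $F''(0)<0$ for $d=d_\mp$. In either case $\min\{F(t),F(-t)\}<\varepsilon^2$ for all small $t>0$, uniformly on a neighborhood of $\nu$. By compactness, for all small $t>0$ the open $\varepsilon$-balls about the points $z_d(\pm t)$ cover the boundary of $B_\varepsilon(z_0)$. Each of these balls is convex and contains $z_0$, so they cover all of $B_\varepsilon(z_0)$.

List these points as $z_j=(p_j,x_j)$, $j=1,\dots,I$. Let $a_j$ be the corresponding number $\pm a(d)$, and let $a_0:=0$. The numbers $a_0,\dots,a_I$ are distinct. We rationalize $z_0,\dots,z_I$ by a dual form of Afriat's construction, smoothed in the spirit of Chiappori and Rochet (1987). For $k=0,\dots,I$, define the admissible function
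$$V_k(q):=e^{a_k}\Big(t-\sum_\ell p_{k\ell}\,x_{k\ell}\log\frac{q_\ell}{p_{k\ell}}\Big).$$
Its demand at $p_k$ is $x_k$. For $j\ne k$ and small $t$, strict convexity of the exponential gives
$$V_k(p_j)=t\,e^{a_k}(1+a_j-a_k)+O(t^2)<t\,e^{a_j}=V_j(p_j).$$
Fix such a $t$, small enough for the covering property as well. These inequalities also show that the prices $p_j$ are distinct.

Let $\Psi$ be the convolution of the maximum function on $\mathbf R^{I+1}$ with a smooth even probability density of very small support. Then $\Psi$ is smooth, convex, and at least as large as the maximum. Its partial derivatives are nonnegative and sum to one. Hence $v:=\Psi(V_0,\dots,V_I)$ is admissible. If the support is small enough, $v=V_j$ near each $p_j$. By Lemma 2, the graph $M$ of $f_v$ belongs to $\mathcal M_f$ and contains $z_0,\dots,z_I$.

By compactness, there is a neighborhood $O$ of $z_0$, containing none of $z_1,\dots,z_I$, such that the open $\varepsilon$-balls about $z_1,\dots,z_I$ cover $B_\varepsilon(z)$ for every $z\in O$. Add to $v$ a small multiple of a smooth function supported very near $p_0$, whose gradient at $p_0$ is not proportional to $x_0$. The result is admissible. Its demand graph $M'$ differs from $M$ at $p_0$, and if the support and the multiple are small enough, $M'\setminus O=M\setminus O$. Therefore
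$$M^\varepsilon=(M\setminus O)^\varepsilon=(M')^\varepsilon.$$
The uniform distribution on this set generates data for both models. $\square$

## References

[1] Aaron, C., A. Cholaquidis, and A. Cuevas (2017), "Detection of Low Dimensionality and Data Denoising via Set Estimation Techniques," *Electronic Journal of Statistics*, 11, pp. 4596-4628.

[2] Afriat, S. N. (1967), "The Construction of Utility Functions from Expenditure Data," *International Economic Review*, 8, pp. 67-77.

[3] Aguiar, V. and N. Kashaev (2021), "Stochastic Revealed Preferences with Measurement Error," *Review of Economic Studies*, 88, pp. 2042-2093.

[4] Balasko, Y. (1988), *Foundations of the Theory of General Equilibrium*, Boston: Academic Press.

[5] Brown, D. and R. Matzkin (1996), "Testable Restrictions on the Equilibrium Manifold," *Econometrica*, 64, pp. 1249-1262.

[6] Chambers, C., F. Echenique, and N. Lambert (2021), "Recovering Preferences from Finite Data," *Econometrica*, 89, pp. 1633-1664.

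[7] Chiappori, P.-A. and J.-C. Rochet (1987), "Revealed Preferences and Differentiable Demand," *Econometrica*, 55, pp. 687-691.

[8] Cuevas, A., R. Fraiman, and B. Pateiro-López (2012), "On Statistical Properties of Sets Fulfilling Rolling-Type Conditions," *Advances in Applied Probability*, 44, pp. 311-329.

[9] Federer, H. (1959), "Curvature Measures," *Transactions of the American Mathematical Society*, 93, pp. 418-491.

[10] Genovese, C. R., M. Perone-Pacifico, I. Verdinelli, and L. Wasserman (2012), "Minimax Manifold Estimation," *Journal of Machine Learning Research*, 13, pp. 1263-1291.

[11] Hoffman, A. J. (1952), "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards*, 49, pp. 263-265.

[12] Korostelev, A. P. and A. B. Tsybakov (1993), *Minimax Theory of Image Reconstruction*, New York: Springer.

[13] Kübler, F., R. Malhotra, and H. Polemarchakis (2021), "Exact Inference from Finite Market Data," arXiv:2107.07294.

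[14] Mas-Colell, A. (1978), "On Revealed Preference Analysis," *Review of Economic Studies*, 45, pp. 121-131.

[15] Perkal, J. (1956), "Sur les ensembles ε-convexes," *Colloquium Mathematicum*, 4, pp. 1-10.

[16] Shannon, C. (2024), "Random Rationalizability," working paper, UC Berkeley.

[17] Varian, H. (1985), "Nonparametric Analysis of Optimizing Behavior with Measurement Error," *Journal of Econometrics*, 30, pp. 445-458.
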